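# The Price of Weak Feedback in Coactive Learning with Hidden Derivations

Claude

*Autonomous unpublished manuscript*

## Abstract

In coactive learning, a user answers each prediction with an output that recovers a fraction $\alpha$ of the missing utility. We study how regret depends on $\alpha$ when an output has up to $K$ hidden derivations, as in statistical machine translation (SMT). In every fixed dimension $d\ge4$, and for every fixed $K\ge2$, the minimax total regret is $\log^{\Theta(K)}(1/\alpha)$ as $\alpha\to0$. The upper bound holds on an infinite horizon, tolerates faulty feedback, and assumes nothing about which derivation is responsible for an improvement. It is exponentially better in $1/\alpha$ than the bound known for the latent perceptron. It rests on a new geometric theorem: a maximum of $K$ linear forms of bounded bit length cannot be lowered at all points of a population by steps that each lower it at very few. We also show that regret becomes polynomial in $1/\alpha$ once $K$ is of order $\log(1/\alpha)$.

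## 1 Introduction

Users of a structured predictor can often improve an output at little cost, even when finding the best output is expensive. Coactive learning (Shivaswamy and Joachims, 2012) models this situation by feedback that closes a fraction $\alpha$ of the gap between prediction and optimum. Sokolov et al. (2015) brought the model to SMT, where a translation is scored by the best of its hidden derivations. They bounded the total regret of a latent perceptron by $O(\sqrt T/\alpha)$. In their experiments, a tenfold reduction of $\alpha$ cost far less than this bound suggests, and they ended by asking whether light post-edits carry enough information for learning.

Existing theory leaves this question open for two reasons. First, a factor $1/\alpha$ would cancel any saving of effort that is proportional to the size of an improvement. Second, the perceptron proof needs the learner's own guess of the hidden derivation to be an improvement, which a user cannot ensure.

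The difficulty is geometric. Without hidden derivations, a correction confines the unknown weights to a halfspace, and cutting-plane methods apply. With hidden derivations, it confines them to a union of convex sets. Every possible prediction may then admit a correction with which almost all remaining hypotheses agree.

This paper determines how far that can go. We make three contributions:

- Our main result is a deterministic learner with total regret at most $(2dK\log(2/\alpha))^{O(d^3K)}$ for every horizon. Each round of faulty feedback adds at most the same amount. An online-to-batch conversion gives expected loss $O(1/T)$.

- Our second contribution is the descent theorem behind this bound. It says that a sufficiently large supermajority cannot cycle among sets of $K$ vectors, when each voter rates a set by its best member under a linear utility. The necessary share of dissenters does not depend on the number of voters or outputs.

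- Our third contribution is a lower bound of $\Omega(\log(1/\alpha)/K)^{K-1}$ in dimension four, valid for randomized learners. The exponent must therefore grow linearly in $K$. When both $d$ and $K$ are of order $\log(1/\alpha)$, the full factor $1/\alpha$ is necessary up to a logarithm.

These results concern the information carried by weak feedback. Our learner enumerates outputs and a grid of weights, and is not proposed as a practical tuning method. Section 2 reviews related work. Section 3 presents the learner and its guarantees, and Section 4 the lower bounds. All theorems are proved in the appendix.

## 2 Related Work

We use the latent utility model of Sokolov et al. (2015), who analyze perceptron training in the style of Liang et al. (2006). Section 3.3 explains how our feedback assumption differs from the one their proof needs.

The case $K=1$ has been studied as contextual recommendation and as online inverse linear optimization. Gollapudi et al. (2021) obtained regret $O(d\log T)$ with cutting planes. Horizon-free bounds of $O(d)$ are due to Dewasurendra (2026) and Cai et al. (2026), and the optimal $O(\sqrt d)$ to Sakaue (2026) and Gupta et al. (2026). The last result bounds the cumulative gain of any improving feedback, so it gives regret $O(\sqrt d/\alpha)$ when $K=1$.

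For nonlinear reward classes, Joshi et al. (2025) and Dewasurendra (2026) learn from optimal demonstrations by weighted voting. From the former we take the idea of rewarding hypotheses that object to the prediction. From the latter we take the pooling of covers at all dyadic scales. Their learners maximize a vote, whereas ours needs an output that no other output defeats by an overwhelming margin. Proving that such an output exists is our main task. To our knowledge, no bound sublinear in $1/\alpha$ on an unbounded horizon was known for any $K\ge2$.

For convex preferences in dimension $d$, majorities above $d/(d+1)$ leave some alternative undefeated (Greenberg, 1979). Preferences given by a maximum over derivations are not convex, and Section 4.1 shows that no threshold depending only on $d$ and $K$ works for them.

Lastly, our proof borrows two devices. Grouping integer points by their distances to flats, in order to control interpolation, comes from coresets for projective clustering (Edwards and Varadarajan, 2005; Tukan et al., 2022). Comparing a sequence along a binary tree of intervals is familiar from monotonicity testing (Ergün et al., 2000).

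## 3 Coactive Learning with Hidden Derivations

### 3.1 Notation and Background

An input $x$ has a finite nonempty set of outputs $\mathcal Y(x)$. Each output $y$ has between one and $K$ derivations $h\in\mathcal H(x,y)$. The learner knows their feature vectors $\phi(x,y,h)\in\mathbb R^d$, which have Euclidean norm at most 1. For $\|w\|\le1$, define utility and loss by

$$U_w(x,y)=\max_{h\in\mathcal H(x,y)}w^\top\phi(x,y,h),\qquad \ell_w(x,y)=\max_{y'\in\mathcal Y(x)}U_w(x,y')-U_w(x,y).$$

We omit $x$ when it is clear. Utility is 1-Lipschitz in $w$. Loss is 2-Lipschitz in $w$ and lies in $[0,2]$. We write $\log$ for the binary logarithm.

The user has a fixed unknown vector $w_*$ with $\|w_*\|\le1$. In round $t$, the learner sees $x_t$, predicts $y_t$, and receives $\bar y_t\in\mathcal Y(x_t)$. Inputs and feedback may be chosen adaptively. We measure total regret,

$$\mathrm{Reg}_T=\sum_{t=1}^T\ell_{w_*}(x_t,y_t).$$

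### 3.2 Feedback-based Weighted Voting

The learner is given $\alpha\in(0,1]$. Let $\tau(d,K,L)=(2dKL)^{-cd^3K}$, where $c\ge1$ is the absolute constant of Theorem 2 below. For each scale $j\ge1$, put

$$\delta_j=\alpha2^{-j-3},\qquad A_j=\lceil dK\log(5/\delta_j)\rceil,\qquad m_j=3A_j,$$

$$\sigma_j=4d\,2^{-m_j},\qquad \tau_j=\tau(d+1,K,5A_j),\qquad \varepsilon_j=\frac{\tau_j}{16j^2}.$$

The *hypotheses* of scale $j$ are the points of $2^{-m_j}\mathbb Z^d$ in the unit ball. Each scale keeps its own weights. A hypothesis $w$ of scale $j$ *objects* to $y$ if $\ell_w(y)\ge2^{-j}$. It is *contradicted* by the pair $(y,\bar y)$ if

$$U_w(\bar y)-U_w(y)<\alpha\,\ell_w(y)-\sigma_j.$$

The *update for* $(y,\bar y)$ halves the weight of each contradicted hypothesis. It multiplies by $1+\varepsilon_j$ the weight of each uncontradicted hypothesis of scale $j$ that objects to $y$. An output $y$ is *safe* if, for every $\bar y\in\mathcal Y(x)$, this update does not increase the total weight.

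**Algorithm 1** Feedback-based Weighted Voting

For $t=1,2,\dots$:

1. Activate each scale $j$ with $\lceil2^{j/2}\rceil=t$, spreading weight $2^{-j}$ uniformly over its hypotheses.
2. Observe $x_t$ and predict the first safe output $y_t$ in a fixed ordering.
3. Receive $\bar y_t$ and apply the update for $(y_t,\bar y_t)$.

Round $t$ takes $|\mathcal Y(x_t)|^2(2t/\alpha)^{O(d^2K)}$ arithmetic operations.

### 3.3 Graded Feedback on Outputs

Feedback is *$\alpha$-informative* if

$$U_{w_*}(x_t,\bar y_t)-U_{w_*}(x_t,y_t)\ge\alpha\,\ell_{w_*}(x_t,y_t).\tag{1}$$

We allow (1) to fail arbitrarily in at most $C$ rounds. The learner does not know $C$.

Condition (1) refers only to outputs. The proof of Sokolov et al. (2015) uses the corresponding inequality for the derivation of $\bar y_t$ that scores best under the learner's current weights. This stronger requirement cannot be dropped, as the following example shows.

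Let $w_*=(1,1)/\sqrt2$. Each input has one output with feature vector $0$ and one better output, which the user returns. On the first input, the better output has the single feature vector $(\frac12,-\frac18)$, and the initial tie is resolved in favor of $0$. Afterwards its derivations alternate between $\{u,v\}$ and $\{u,-v\}$, where $u=(-\frac35,\frac45)$ and $v=(0,\frac14)$. The latent perceptron without re-scaling then alternates between the weights $(\frac12,-\frac18)$ and $(\frac12,\frac18)$ and always predicts the worse output. Its regret exceeds $T/8$, although $\alpha=1$.

### 3.4 Convergence Analysis

Our central result is that condition (1) suffices, at a price polylogarithmic in $1/\alpha$.

**Theorem 1.** *A safe output exists in every round of Algorithm 1. If (1) fails in at most $C$ rounds, then for every $T$,*

$$\mathrm{Reg}_T\le(1+C)\,B,\qquad\text{where } B=\big(2dK\log(2/\alpha)\big)^{O(d^3K)}.$$

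Thus, for fixed $d$ and $K$, replacing $\alpha$ by $\alpha^2$ changes the bound only by a constant factor. At finite precision, no assumption on the size of an improvement is needed. If $w_*$ and all features lie in $2^{-b}\mathbb Z^d$, every strict improvement satisfies (1) with $\alpha=2^{-2b-1}$. Any user who improves every suboptimal prediction therefore yields regret polynomial in $b$.

The existence of a safe output comes from the following theorem.

**Theorem 2.** *There is an absolute constant $c\ge1$ such that the following holds for all positive integers $d,K,L$. Let $\mu$ be a probability measure on $W\subset\mathbb Z^d$. Let each of $f_0,\dots,f_T$ be a maximum of at most $K$ linear forms with integer coefficients. Suppose that all coefficient vectors and all points of $W$ have norm at most $2^L$. If $f_T<f_0$ everywhere on $W$, then for some $t$,*

$$\mu(f_{t+1}<f_t)>\tau(d,K,L)=(2dKL)^{-cd^3K}.$$

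Read the points of $W$ as voters and the functions as outputs. If a sequence of revisions leaves everybody worse off, then a noticeable share of the voters opposed one of the revisions. This holds however long the sequence is. Counting the integer points would give a share that is exponentially small in $L$. The theorem makes it polynomially small.

### 3.5 Generalization Analysis

Suppose that each $x_t$ is drawn from a fixed distribution, independently of the past. Let $\pi_t$ be the prediction rule of Algorithm 1 in round $t$.

**Theorem 3.** *Let $0<\delta<1$, and suppose that (1) fails in at most $C$ rounds. With probability at least $1-\delta$,*

$$\frac1T\sum_{t=1}^T\mathbb E_x\,\ell_{w_*}(x,\pi_t(x))\le\frac{2(1+C)B+4\ln(1/\delta)}{T}.$$

The left side is the loss on unseen data of a rule drawn uniformly from $\pi_1,\dots,\pi_T$. One pass over the sample suffices, and no convergence condition is imposed.

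## 4 Worst-Case Feedback

We now construct users whose corrections are informative in the sense of (1) but reveal almost nothing. Each user keeps improving one aspect of the output, following a Condorcet cycle, and leaves a serious error in another aspect untouched.

Let $\mathcal R(d,K,\alpha,C)$ be the minimax expected total regret over an unbounded horizon. The learner may randomize and may know all four parameters.

### 4.1 Weak Feedback in Fixed Dimension

**Theorem 4.** *Let $d\ge4$ and $K\ge2$, and suppose that*

$$b=\left\lfloor\frac{\log(1/(8\alpha))}{8(K-1)}\right\rfloor\ge2.$$

*Then $\mathcal R(d,K,\alpha,C)\ge(1+C)\,b^{K-1}/8$.*

Together with Theorem 1, this gives, for fixed $d\ge4$ and $K\ge2$,

$$\mathcal R(d,K,\alpha,C)=(1+C)\log^{\Theta(K)}(1/\alpha)\qquad(\alpha\to0),$$

where the constants in the exponent depend only on $d$.

The two theorems also locate the amount of ambiguity at which weak feedback becomes expensive. Fix $d\ge4$ and $C=0$. If $K=o(\log(1/\alpha)/\log\log(1/\alpha))$, the minimax regret is $\alpha^{-o(1)}$. If $K\ge1+\frac1{16}\log(1/\alpha)$, it is $\Omega(\alpha^{-1/16})$.

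### 4.2 Weak Feedback with Many Features and Derivations

**Theorem 5.** *Let $k\ge1$ be an integer with $16k2^k\alpha\le1$. If $d,K\ge k+2$, then $\mathcal R(d,K,\alpha,C)\ge(1+C)\,2^k/8$.*

With $O(\log(1/\alpha))$ features and derivations, every learner therefore suffers regret $\Omega(1/(\alpha\log(1/\alpha)))$.

## 5 Discussion

We have shown that the worst-case price of weak feedback is governed by the number of hidden derivations. In fixed dimension and with bounded ambiguity, very small improvements suffice for learning, at a polylogarithmic price. With logarithmically many derivations, the price is polynomial. This gives a statistical reason to limit spurious ambiguity in models trained from light post-edits.

Two gaps remain. The exponent lies between $K-1$ and $O(d^3K)$, and we do not know whether it must grow with $d$. Also, our guarantee counts the rounds that violate (1). A bound in terms of the summed sizes of the violations would be preferable when they are frequent but small.

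## Appendix: Proofs of Theorems

### Proof of Theorem 1

We use Theorem 2, which is proved independently below.

**A safe output exists.** Suppose not. Then every output has a successor whose update increases the total weight. Since $\mathcal Y(x)$ is finite, following successors gives a cycle. Extend it to a periodic sequence $(y_s)_{s\in\mathbb Z}$. All weights in this argument are the current ones.

Let $u_{j,s}$ be the weight at scale $j$ that objects to $y_s$. Let $v_{j,s}$ be the weight at scale $j$ that is contradicted by $(y_s,y_{s+1})$. For every $s$,

$$\tfrac12\sum_i v_{i,s}<\sum_i\varepsilon_iu_{i,s}.$$

Choose $(j,s)$ to maximize $\tau_ju_{j,s}$, and shift indices so that $s=0$. Then $u_{j,0}>0$. Since $\sum_i i^{-2}<2$, we have $v_{j,s}<\tau_ju_{j,0}/4$ for every $s$.

Let $\mu$ be the normalized weight on the hypotheses of scale $j$ that object to $y_0$. Each step contradicts $\mu$-mass less than $\tau_j/4\le1/4$. Drop the index $j$ from $\delta,A,m,\sigma$, and note that

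$$2^A\ge(5/\delta)^d\ge5d/\delta\ge80d,\qquad\sigma\le\delta.$$

We claim that some set of $\mu$-mass at least $1/4$ loses utility at least $2\delta$ over a segment of at most $2^{A+1}$ steps. Consider the times $s=-2^A-1,\dots,-1$.

- Suppose that $\mu(\ell_w(y_s)<2^{-j-1})\ge1/2$ at one of these times. Those hypotheses lose at least $2^{-j-1}\ge2\delta$ between $s$ and $0$.
- Otherwise, at each of these times, mass at least $1/4$ is uncontradicted and has loss at least $2^{-j-1}$. It gains at least $4\delta-\sigma\ge3\delta$ from $y_s$ to $y_{s+1}$. Round the $K$ feature vectors of each output, padded by repetition, to a $\delta/2$-net of the unit ball of size at most $(5/\delta)^d$. There are at most $2^A$ results, so two of the times, $s<s'$, give the same result. The utilities of $y_s$ and $y_{s'}$ then differ by at most $\delta$. Hence mass at least $1/4$ loses at least $2\delta$ between $s+1$ and $s'$.

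This proves the claim. Condition $\mu$ on the set just found. Each step now contradicts mass less than $\tau_j$.

We pass to integer data. Replace $w$ by $(2^mw,1)$. Numbering the outputs of the segment by $i=0,1,\dots$, replace each feature vector $\phi$ of output $i$ by $([2^m\phi],\,6d2^mi)$, where $[\cdot]$ rounds coordinates toward zero. The resulting maximum $f_i$ differs from $4^mU_w+6d2^mi$ by at most $d2^m$.

An uncontradicted hypothesis loses at most $\sigma$ in a step, so for it

$$f_{i+1}-f_i\ge-4d2^m-2d2^m+6d2^m=0.$$

Over the whole segment, $f$ changes at every point of the set by at most

$$-2\delta4^m+2d2^m+12d2^{m+A}<0,$$

because $\delta2^m\ge5d4^A$. All norms are at most $2^m+12d2^{m+A}\le2^{5A}$. By Theorem 2 in dimension $d+1$, some step lowers $f$ on mass greater than $\tau_j$. This is a contradiction.

**Regret.** The total weight never exceeds $\sum_j2^{-j}=1$. Let $w_j$ be $w_*$ rounded toward zero to the grid of scale $j$, so that $\|w_j-w_*\|\le\sigma_j/4$. The function $U_w(\bar y)-U_w(y)-\alpha\ell_w(y)$ is 4-Lipschitz in $w$. Hence $w_j$ is contradicted only in rounds that violate (1). Moreover, $w_j$ objects whenever the true loss is at least $2^{1-j}$.

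Let $n_j$ count the rounds with true loss at least $2^{1-j}$. The weight of $w_j$ starts at no less than $2^{-j-d(m_j+2)}$. It is halved at most $C$ times, and multiplied by $1+\varepsilon_j\ge2^{\varepsilon_j}$ at least $n_j-2^{j/2}-C$ times. Therefore

$$n_j\le2^{j/2}+C+\frac{C+j+d(m_j+2)}{\varepsilon_j}.$$

Since $A_j\le8dKj\log(2/\alpha)$, there is $q=O(d^3K)$ such that

$$n_j\le2^{j/2}+(1+C)\big(2dKj\log(2/\alpha)\big)^q.$$

Finally, $\mathrm{Reg}_T\le\sum_{j\ge1}2^{2-j}n_j$, and $\sum_j2^{-j}j^q\le3(2q)^q=(2dK)^{O(q)}$. □

### Proof of Theorem 2

Call the linear forms in $f_t$ its *pieces*. Assuming that every step lowers $f$ on very little mass, we will find a time and $dK+1$ points such that the points assigned to each maximizing piece are linearly independent. This is impossible in $\mathbb R^d$. The points are chosen in nested time intervals, in which earlier points hardly move while later ones fall.

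**A variation lemma.** Let $\nu$ be a probability measure on a finite set. For a function $u$ and $\epsilon\in(0,1)$, put

$$q_\epsilon(u)=\min\{s\ge0:\nu(u>s)\le\epsilon\}.$$

If $q_\epsilon(u)>0$, then $\nu(u\ge q_\epsilon(u))>\epsilon$.

Let $(g_t)_{t\in J}$ be functions indexed by an integer interval, and fix $\beta,\gamma\in(0,1)$. For $I=[t,t']\subseteq J$, define

$$D_I=g_t-g_{t'},\qquad F(I)=q_\beta(D_I),$$

$$V(I)=\max\sum_{I'}F(I'),\qquad M(I)=\max\sum_{I'}q_\gamma(|D_{I'}|).$$

Both maxima range over families of subintervals of $I$ that overlap at most in endpoints. Thus $V$ measures falls, and $M$ measures moves in either direction. Both are nonnegative, monotone under inclusion, and superadditive.

**Lemma 1.** *Let $Z\ge1$ be an integer with $\gamma\ge4\beta Z$. Suppose that $J$ has at most $2^Z$ steps, that all values of the $g_t$ lie in an interval of length $H_0$, and that $\nu(g_{t+1}<g_t)\le\beta$ at every step. Then, for all $s\ge0$,*

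$$\mathbb E\min(D_J^+,s)\le\beta s+2\beta ZV(J),\tag{2}$$

$$M(J)\le\frac2\gamma\big(H_0+4\beta Z^2V(J)\big).\tag{3}$$

*Proof.* Put $G(I,s)=\mathbb E\min(D_I^+,s)$ and $G(I)=G(I,F(I))$. The definition of $F$ gives $G(I,s)\le G(I)+\beta s$. For a single step, $F(I)=G(I)=0$. If $I$ is split into $I'$ and $I''$, then

$$G(I)\le G(I',F(I))+G(I'',F(I))\le G(I')+G(I'')+2\beta F(I).$$

Halve recursively. There are at most $Z$ levels of splits, and on each level the values of $F$ sum to at most $V(I)$. Hence

$$G(I)\le2\beta ZV(I)\quad\text{for all }I\subseteq J,\tag{4}$$

which proves (2).

For (3), extend a family attaining $M(J)$ to a partition of $J$. If it has only one member, then $M(J)\le H_0$. Otherwise make its members the leaves of a binary tree of intervals of depth at most $Z$. Define exceptional sets by $X(J)=\emptyset$ and, for the children $I',I''$ of $I$,

$$X(I')=X(I'')=X(I)\cup\{D_{I'}>F(I')\}\cup\{D_{I''}>F(I'')\}.$$

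Each has mass at most $2\beta Z\le\gamma/2$.

Let $Q(I)$ be the integral of the negative part $D_I^-$ outside $X(I)$. Since $D_{I'}^-+D_{I''}^-\le D_I^-+D_{I'}^++D_{I''}^+$, we have

$$Q(I')+Q(I'')\le Q(I)+G(I')+G(I'').$$

By (4) and superadditivity, the sum of $Q$ over the leaves is at most $H_0+2\beta Z^2V(J)$. The integrals of $D_I^+$ outside $X(I)$ sum over the leaves to at most $2\beta ZV(J)$. For each leaf, the integral of $|D_I|$ outside $X(I)$ is at least $\frac\gamma2q_\gamma(|D_I|)$. Summing gives (3). □

We also use the standard bound on sign patterns.

**Theorem 6** (Warren, Pollack and Roy; see Matoušek, 2002, Theorem 6.2.1)**.** *For $m\ge k\ge2$, any $m$ real polynomials of degree at most $D$ in $k$ variables have at most $(50Dm/k)^k$ sign patterns in $\{-,0,+\}^m$.*

**Parameters.** Put $Z=64dKL$. There are at most $2^{3dKL}$ admissible functions. After cutting out the segments between repeated functions, we may therefore assume $T<2^Z$. Set

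$$R=dK+1,\quad\rho=\frac1{8Z^2},\quad\gamma=\frac1{32Z^3},\quad n=2^{11}Z^7,\quad N=Z^{10d},$$

$$\eta=\frac{3^{-d}}{8N},\qquad\beta=\frac{\eta}{2^{17}Z^6},\qquad\kappa=\frac{\beta}{(150NZ)^{d+1}}.$$

Then $R\le Z$, $(Rn+1)^d\le N$, and $\kappa^{-R}=Z^{O(d^3K)}$. It suffices to derive a contradiction from

$$\mu(f_{t+1}<f_t)\le\kappa^R\quad\text{for all }t.\tag{5}$$

**The induction.** We carry out $R$ stages. Stage $i$ produces a *pool* $P_i$, a list of $n$ *anchors* in $P_i$, a set $W_i$, an interval $I_i=[a_i,b_i]$, a number $s_i\ge1$, and a function $M_i$ of the kind defined above. They satisfy $W_i\subseteq P_i\subseteq W_{i-1}$ and $I_i\subseteq I_{i-1}$. After $r$ stages,

$$\mu(W_r)\ge\kappa^r,\qquad f_{a_r}-f_{b_r}\ge s_r\text{ on }W_r,\qquad\sum_{i\le r}M_i(I_r)\le\eta s_r.\tag{6}$$

Start with $W_0=W$, $I_0=[0,T]$ and $s_0=1$. Given (6) for some $r<R$, stage $r+1$ has five steps.

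**Step 1: the pool.** Let $\mathcal S$ consist of all linearly independent lists $S=(p_1,\dots,p_k)$ of anchors from stages $i_1<\dots<i_k\le r$, including the empty list. Then $|\mathcal S|\le N$. For each $S$, fix a linear form $\psi_S$ that agrees with $f_{a_r}$ on $S$.

Put $\theta=s_r/(4N)$. For $w\in W_r$, the values $\psi_S(w)$ cut the interval $[f_{b_r}(w),f_{a_r}(w)]$ into at most $N+1$ parts. Let $z(w)$ be the midpoint of a longest part. Then, on $W_r$,

$$f_{b_r}\le z-\theta,\qquad f_{a_r}\ge z+\theta,\qquad|\psi_S-z|\ge\theta\ \text{ for all }S\in\mathcal S.\tag{7}$$

Classify the points $(w,z(w))\in\mathbb R^{d+1}$ by the signs of

$$\psi_S(w)-z,\qquad\operatorname{dist}(w,\operatorname{span}S)^2,\qquad\operatorname{dist}(w,\operatorname{span}S)^2-4^u,$$

for $S\in\mathcal S$ and integers $|u|\le Z$. These are at most $3NZ$ polynomials of degree at most two. By Theorem 6, there are at most $(150NZ)^{d+1}$ classes.

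Let $P_{r+1}$ be a class of largest mass, and let $\nu$ be $\mu$ conditioned on it. Then $\mu(P_{r+1})\ge\kappa^{r+1}/\beta$, so (5) gives $\nu(f_{t+1}<f_t)\le\beta$ for all $t$.

A nonzero squared distance from $w$ to $\operatorname{span}S$ is a ratio of positive integer Gram determinants. The distance therefore lies in $[2^{-dL},2^L]$. Consequently, for each $S\in\mathcal S$, the distances from the points of $P_{r+1}$ to $\operatorname{span}S$ either all vanish, or are all positive and within a factor two of each other.

This property of the earlier pools controls interpolation:

$$\text{if }w\in P_{r+1},\ (p_1,\dots,p_k)\in\mathcal S\text{ and }w=\sum_qc_qp_q,\ \text{ then }\sum_q|c_q|\le3^d.\tag{8}$$

To see this, project onto the orthogonal complement of $p_1,\dots,p_{q-1}$. The points $w,p_q,\dots,p_k$ all lie in $P_{i_q}$, so their projections have norm at most twice that of $p_q$, which is nonzero. Thus $|c_q|\le2(1+\sum_{q'>q}|c_{q'}|)$. Backward induction gives (8).

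**Step 2: independence from earlier anchors.** Let $t_0$ be the last time in $I_r$ at which $f_t\ge z+\theta/2$ on all of $P_{r+1}$. By (7), it exists and $t_0<b_r$. We claim the following.

> **(∗)** Let $t_0<t\le b_r$ and $w\in P_{r+1}$. Let $v$ be a piece of $f_t$ with $v(w)>z(w)$. If $S\in\mathcal S$ satisfies $|v(p)-f_{a_r}(p)|\le\eta s_r$ for all $p\in S$, then $w\notin\operatorname{span}S$.

Suppose that $w\in\operatorname{span}S$. Then the whole pool lies in this span. By (8), $|v-\psi_S|\le3^d\eta s_r=\theta/2$ on the pool. In particular $\psi_S(w)>z(w)-\theta/2$, so (7) gives $\psi_S(w)\ge z(w)+\theta$. The sign of $\psi_S-z$ is constant on the pool, so this inequality holds throughout it. Hence $f_t\ge v\ge z+\theta/2$ on the pool, contrary to the choice of $t_0$.

**Step 3: a well-populated band.** Choose $t_1\in(t_0,b_r]$ and an integer $u\in[0,Z^2]$ to maximize

$$\nu\big(f_{t_1}-z\ge2^{u-1}\theta\big)+4\rho u.$$

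The choice $(t_0+1,0)$ gives at least $1-\beta$. The choice $u=Z^2$ gives only $1/2$, because $f_t-z\le2^{2L+1}<2^{Z^2}/(8N)\le2^{Z^2-1}\theta$. So the maximizer has $u<Z^2$.

Put $H=2^{u-1}\theta$ and $\lambda=\nu(f_{t_1}-z\ge H)$. Then $\lambda\ge1/2-\beta\ge\rho$. By maximality,

$$\nu(f_t-z\ge2H)\le\lambda-4\rho\quad\text{for }t_0<t\le b_r.$$

Let $t_2$ be the first time after $t_1$ at which the set

$$\{w:\ f_{t_1}(w)-z(w)\ge H,\ \ f_t(w)-z(w)<3H/4\}$$

has $\nu$-mass at least $\rho$. By (7), $t_2\le b_r$. Put $J=[t_1,t_2]$. Throughout $J$, this set has mass at most $\rho+\beta\le2\rho$.

Call $w\in P_{r+1}$ *usable at $t$* for this stage if $3H/4\le f_t(w)-z(w)<2H$. At every $t\in J$, the usable points have mass at least $(\lambda-2\rho)-(\lambda-4\rho)=2\rho$.

**Step 4: the next interval.** Let $g_t$ be $f_t-z$ clipped to $[H/2,4H]$. Define $D_I$, $F$, $V$ and $M_{r+1}=M$ from $g$ and $\nu$. Lemma 1 applies with $H_0=4H$.

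Mass at least $\rho$ has $D_J\ge H/4$. Using (2) with $s=H/4$, together with $\beta\le\rho/2$, we obtain

$$H\le128\beta Z^3V(J).$$

Since $s_r=4N\theta\le8NH$, it follows that $s_r\le V(J)/2$. From (3),

$$M_{r+1}(J)\le64Z^3(512\beta Z^3+4\beta Z^2)V(J)\le\eta V(J)/2.$$

Together with (6), this gives $\sum_{i\le r+1}M_i(J)\le\eta V(J)$.

Take a family attaining $V(J)$, and discard its members with $F=0$. By superadditivity, some remaining member $I_{r+1}$ satisfies

$$\sum_{i\le r+1}M_i(I_{r+1})\le\eta F(I_{r+1}).$$

Set

$$W_{r+1}=\{w\in P_{r+1}:D_{I_{r+1}}(w)\ge F(I_{r+1})\},\qquad s_{r+1}=\max\{1,F(I_{r+1})\}.$$

Then $\nu(W_{r+1})>\beta$. On $W_{r+1}$, the fall of $f$ over $I_{r+1}$ is a positive integer and is at least the fall of $g$. This establishes (6) for $r+1$. We also record that $M_{r+1}(I_{r+1})\le4\eta H<H/4$.

**Step 5: the anchors.** Draw $n$ points independently from $\nu$, counted with multiplicity. We require two things. At each $t\in J$, at least $\rho n$ of them are usable. For each $I\subseteq J$, at most $2\gamma n$ of them have $|D_I|>q_\gamma(|D_I|)$.

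There are at most $2^{2Z+1}$ requirements. By Hoeffding's inequality, each fails with probability at most $e^{-2\gamma^2n}=e^{-4Z}$. Fix a sample that meets all of them, and take it as the anchors of this stage.

If a point is usable at $t'$ and $|g_t-g_{t'}|<H/4$ there, then neither value is clipped. The anchors of stage $i=r+1$ therefore have these properties:

- **(A)** At each $t\in I_i$, at least $\rho n$ of them are usable.
- **(B)** For $[t,t']\subseteq I_i$, at most $2\gamma n$ of them are usable at $t'$ and have $|f_t-f_{t'}|>M_i([t,t'])$.

This completes the stage.

**The contradiction.** Fix $t\in I_R$. For each stage $i$, apply (A) at $t$, and apply (B) to $[a_r,t]$ for every $r$ with $i\le r\le R$. Since $2\gamma R<\rho$, some anchor $p_i$ of stage $i$ is usable at $t$ and avoids all the exceptions in (B). By (6),

$$|f_t(p_i)-f_{a_r}(p_i)|\le\eta s_r\qquad(i\le r\le R).\tag{9}$$

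Assign each $p_i$ to a piece that attains $f_t(p_i)$. Since $R=dK+1$, some piece $v$ receives at least $d+1$ anchors. List them in order of stage. Let $p_{r+1}$ be the first that lies in the span of the list $S$ of its predecessors.

The list $S$ is independent, so it belongs to the family $\mathcal S$ of stage $r+1$. By (9), $|v-f_{a_r}|\le\eta s_r$ on $S$. Since $p_{r+1}$ is usable, $v(p_{r+1})>z(p_{r+1})$. Finally, $t\in I_{r+1}\subseteq(t_0,b_r]$. Statement (∗) of that stage now gives $p_{r+1}\notin\operatorname{span}S$, a contradiction. □

### Proof of Theorem 3

Let $X_t=\ell_{w_*}(x_t,y_t)/2\in[0,1]$. Its conditional expectation given the past is $\bar X_t=\mathbb E_x\ell_{w_*}(x,\pi_t(x))/2$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the process $\exp\sum_{s\le t}(\bar X_s/2-X_s)$ is a supermartingale starting at 1. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_{t\le T}\bar X_t\le2\sum_{t\le T}X_t+2\ln(1/\delta).$$

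Multiply by $2/T$ and apply Theorem 1. □

### Proof of Theorem 4

**From a cycle to regret.** Let $u_0,\dots,u_{n-1}$ lie in the unit ball of $\mathbb R^{d-1}$. Let $f_0,\dots,f_{n-1}$ be maxima of at most $K$ linear forms of norm at most 1. Suppose that, with indices modulo $n$,

$$f_{\theta+1}(u_i)\ge f_\theta(u_i)+4\alpha\quad\text{whenever }i\ne\theta.\tag{10}$$

We show that $\mathcal R\ge(1+C)n/8$.

Use a single input with outputs $(\theta,s)$, where $s=\pm1$. Each piece $v$ of $f_\theta$ gives a derivation with features $(v,s)/2$. Draw $i$ and $s_*=\pm1$ uniformly and independently, and put $w_*=(u_i,s_*)/2$. The utility is $(f_\theta(u_i)+ss_*)/4$. Loss is always at most 1, and it is at least $1/2$ when $s\ne s_*$.

The user answers $(\theta,s)$ with $(\theta+1,s)$. From the round in which the learner chooses $\theta=i$ for the $(C+1)$-th time, the user instead returns optimal outputs. By (10), at most $C$ rounds violate (1).

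Fix the learner's randomness, and consider its predictions against a user who answers $(\theta+1,s)$ forever. They do not depend on $(i,s_*)$. The actual prediction in round $t$ is the same, except for at most $(t-1)/(C+1)$ values of $i$. The expected loss in that round is therefore at least

$$\frac14\Big(1-\frac{t-1}{(C+1)n}\Big).$$

Summing over $t\le(C+1)n$ proves the claim.

**From a staircase to a cycle.** Let $g_0,\dots,g_{n-1}$ be functions on $\{0,\dots,n-1\}$ with

$$g_0\ge1,\qquad g_\theta(i)=0\ \text{ for }i<\theta,\qquad g_{\theta+1}(i)\ge g_\theta(i)\ \text{ for }i>\theta.\tag{11}$$

Then $ng_\theta(i)+\theta$ increases by at least 1 in every cyclic step with $i\ne\theta$, including the step from $n-1$ to $0$.

Suppose that this function is a maximum of at most $K$ linear forms of norm at most $\Gamma$, evaluated at $2u_i$. Dividing the forms by $\Gamma$ gives (10), provided that $8\Gamma\alpha\le1$.

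**A staircase of parabolas.** Let $k=K-1$ and $n=b^k$. Write $i$ and $\theta$ in base $b$, most significant digit first. Put

$$p=\sum_{r=1}^ki_r(2b)^{-r},\qquad u_i=\tfrac12(1,p,p^2),\qquad\xi_r=(2b)^r\Big(p-\sum_{q<r}\theta_q(2b)^{-q}\Big).$$

If the first $r-1$ digits of $i$ agree with those of $\theta$, then $\xi_r\in[i_r,i_r+\frac12)$. If they form a larger number, then $\xi_r\ge2b$. If they form a smaller one, then $\xi_r<-b$.

Let $c_r=\theta_r$ for $r<k$, and let $c_k=\theta_k-1$. Define

$$Q_r=(4b)^r\,3^{\theta_1+\dots+\theta_r}\,(\xi_r-c_r-\tfrac12)(2b-\xi_r),\qquad g_\theta=\max\{0,Q_1,\dots,Q_k\}.$$

The piece $Q_r$ is positive exactly when the first $r-1$ digits agree and $i_r>c_r$. In that case its first linear factor is at least $1/2$, and the product of its two linear factors lies in $[b/2,2b^2]$. Thus no piece is positive when $i<\theta$, and exactly one is positive when $i\ge\theta$. This gives the first two conditions in (11).

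For the third, suppose that passing to $\theta+1$ increments digit $r$ and resets all later digits from $b-1$ to $0$. An index $i>\theta$ first differs from $\theta$ at some digit $q\le r$, and its positive piece is $Q_q$. There are three cases.

- If $q<r$, this piece is unchanged.
- If $q=r$ and $Q_r$ stays positive, its first linear factor decreases by 1 and remains at least $1/2$. That factor shrinks by at most a factor 3, while the leading multiplier triples.
- If $q=r$ and $Q_r$ does not stay positive, a piece of larger index becomes positive. Its multiplier is at least $4b$ times larger, which offsets any change within $[b/2,2b^2]$.

So (11) holds. As a polynomial in $p$, each linear factor has coefficients of total absolute value at most $3(2b)^k$. The pieces of $ng_\theta+\theta$ therefore have coefficient norm at most

$$10\,(16b^43^b)^k\le2^{8kb},$$

where we used $b\ge2$. With $\Gamma=2^{8kb}$, the definition of $b$ gives $8\Gamma\alpha\le1$. This proves the theorem for $d=4$. For larger $d$, pad with zeros. □

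### Proof of Theorem 5

We use the two reductions from the preceding proof. Let $n=2^k$, let $e(i)\in\{\pm1\}^k$ encode the binary digits of $i$, and put $u_i=\frac12(1,e(i)/\sqrt k)$.

The set $\{i\ge\theta\}$ is a union of at most $k+1$ sets, each specified by a prefix $\pi\in\{\pm1\}^r$ with $1\le r\le k$. The function

$$1-\frac12\Big(r-\sum_{q\le r}\pi_qe_q(i)\Big)$$

equals 1 on indices with prefix $\pi$ and is at most 0 on all others. Let $g_\theta$ be the maximum of these functions and $0$. It is the indicator of $\{i\ge\theta\}$, so it satisfies (11), and it has at most $k+2$ pieces.

In the coordinates $2u_i$, each piece of $ng_\theta+\theta$ has a constant coefficient of absolute value at most $3nk/2$. Its other coefficients form a vector of norm at most $nk/2$. We may thus take $\Gamma=2nk$, and $8\Gamma\alpha\le1$ is the hypothesis of the theorem. □
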